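# Guessing Dimension: The Fundamental Limit of Bilipschitz Analog Compression for Memoryless Sources

Claude

*Autonomous unpublished manuscript*

***Abstract*—An analog code is bilipschitz if both its encoder and its decoder are Lipschitz continuous. Wu and Verdú asked for the lowest rate at which such codes can compress a source almost losslessly. We determine this rate for every real-valued memoryless source and every block error probability strictly between 0 and 1. The answer, which we call the guessing dimension, is built from the number of guesses needed to find the next digits of a source symbol. It equals the least Assouad dimension per symbol of a high-probability set, and it can be 1 when the Rényi information dimension is 0. Every higher rate is achieved by applying one scalar bilipschitz map to each symbol and then multiplying by a matrix. At large blocklengths almost every matrix works, and suitable matrices give bounded Lipschitz constants and exponentially small error probability. Examples show that the scalar map cannot be omitted in general, and that the Assouad characterization can fail for sources made of independent pairs.**

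***Index Terms*—Analog compression, Assouad dimension, bilipschitz embedding, companding, compressed sensing, guessing, Shannon theory.**

## I. Introduction

### A. Motivations From Dimension Reduction

In almost lossless analog compression, introduced by Wu and Verdú [1], $n$ real source symbols are represented by $k$ real numbers, from which they must be recovered exactly with high probability. A Lipschitz decoder limits the effect of errors in the codeword, and a Lipschitz encoder limits the effect of errors in the data. A code with both properties preserves all distances between correctly decoded vectors up to a constant factor.

The concluding section of [1] asks for the fundamental limit of these *bilipschitz* codes. The question is a probabilistic counterpart of the Johnson–Lindenstrauss lemma [3], in which a typically uncountable set must be embedded and the exact leading constant of the target dimension is sought. For discrete-continuous mixtures whose discrete part has finite entropy, it follows from [2] that the limit is the Rényi information dimension $d(X)$. This paper gives the answer for every distribution on the real line.

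### B. Bilipschitz Embedding

A set that embeds bilipschitzly in $\mathbb R^k$ has Assouad dimension at most $k$. The converse is false. Indeed, the Lang–Plaut problem [5] was recently answered in the negative [6]: a subset of Hilbert space with finite Assouad dimension need not embed in any $\mathbb R^k$. General positive results weaken the requirement in one of the following ways.

- Assouad's theorem [4] first raises the metric to a power less than one.
- The embeddings in [8], [9] lose a logarithmic factor.
- The linear encoders in [1], [10], [11] have decoders that are Hölder continuous, or Lipschitz up to a logarithm.

A sharp bilipschitz result is known for ultrametric spaces [7], and it applies to products of strongly separated self-similar sets. A general memoryless source has no such structure. Its distribution may alternate between diffuse and concentrated behavior at infinitely many scales, in a way that depends on the location.

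### C. Operational Characterization of Guessing Dimension

We prove that for real-valued memoryless sources the Assouad dimension is asymptotically the only obstruction, and we express the limit directly in terms of the source distribution. The relevant quantity is the number of guesses, in the sense of Massey [12] and Arıkan [13], needed to find the next block of digits of a symbol.

The optimal encoder has the form
$$x^n\mapsto \mathbf A\,[\phi(x_1),\dots,\phi(x_n)]^{\mathrm T},\tag{1}$$
where $\phi$ is a scalar map, called a *compander* as in quantization theory [14]. At each scale, $\phi$ packs the likely subintervals of an interval next to its endpoints. Differences of companded symbols then have about as few possible digits as the symbols themselves, which is what a generic matrix needs.

The main difficulty is that packing changes the slope of $\phi$ on the unlikely subintervals. A symbol may enter these at infinitely many scales, and a Lipschitz function can afford to restore its slope only occasionally. We resolve this with a hierarchy of forecasts of future digits, and a likelihood-ratio rule that decides when the slope is restored. The classical ingredients are the strong maximal inequality [15], Ville's martingale bound [16], and stopping-time constructions with a packing condition [17].

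### D. Organization of the Paper

Section II fixes notation. Section III defines and evaluates the guessing dimension, and Section IV states the coding theorems. Section V proves the converse. Section VI contains the forecasting lemma, which is used in Section VII to construct the compander and in Section VIII to analyze the matrix. The appendixes contain an interpolation lemma and the proofs for specific sources.

## II. Notations

- Logarithms without a subscript are binary. The norm $\|\cdot\|$ is Euclidean, and $|J|$ is the length of an interval $J$.
- $X_1,X_2,\dots$ are independent copies of a real random variable $X$ with distribution $\mu$. The vector $x$ with its $p$th entry deleted is $x_{\setminus p}$.
- Given an integer $\ell\ge1$, put $M=2^\ell$. The *cells* of level $j\ge0$ are the intervals $[aM^{-j},(a+1)M^{-j})$, $a\in\mathbb Z$. Each has $M$ *children* of level $j+1$. The cell of level $j$ containing $x$ is $I_j(x)$. A *cube* is a product of cells of equal level.
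- The digit $z_j(x)\in\{0,\dots,M-1\}$ is the position of $I_j(x)$ in $I_{j-1}(x)$. Its *height* is
$$H_j(x)=1+\min\{z_j(x),\,M-1-z_j(x)\}.$$
- A *compander* is an increasing bilipschitz bijection of $\mathbb R$. It acts on vectors componentwise.
- $\overline{\dim}_{\rm B}$ is the upper Minkowski dimension. The Assouad dimension $\dim_{\rm A}S$ is the infimum of those $s$ for which there is a $C$ with the following property: for all $0<\rho<\rho'$, the part of $S$ in any ball of radius $\rho'$ can be covered by $C(\rho'/\rho)^s$ balls of radius $\rho$. It is monotone and bilipschitz invariant, and $\dim_{\rm A}\mathbb R^k=k$ [18].

## III. Guessing Dimension

### A. Definitions

*Definition 1 (Peak Average):* For a sequence $u=(u_j)_{j\ge1}$ of Borel functions $\mathbb R\to[0,1]$, let
$$\Psi_n(u)=\limsup_{j\to\infty}\frac1n\sum_{i=1}^n u_j(X_i),\qquad \Phi(u)=\inf_n\mathbb E\,\Psi_n(u).\tag{2}$$
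We write $\Phi_Y$ when $X$ is replaced by another random variable $Y$.

*Lemma 1:* $\operatorname{var}\Psi_n(u)\le1/n$, and $\Psi_n(u)\to\Phi(u)$ in mean and in probability.

*Proof:* The sequence $n\mathbb E\Psi_n(u)$ is subadditive, so $\mathbb E\Psi_n(u)\to\Phi(u)$. Changing one $X_i$ changes $\Psi_n(u)$ by at most $1/n$, and the Efron–Stein inequality gives the variance bound. □

It follows that $\Phi$ is subadditive and is unchanged by a shift of the index $j$. Also, $\Phi(u)\le\Phi(u')$ if almost surely $u_j(X)\le u'_j(X)$ for all large $j$.

*Definition 2 (Guessing Dimension):* Order the children of each cell by decreasing $\mu$-measure, breaking ties from left to right. Let $G_j(x)\in\{1,\dots,M\}$ be the rank of $I_j(x)$ among the children of $I_{j-1}(x)$. Define
$$d_\ell=\Phi(\log_MG)=\lim_{n\to\infty}\frac1{n\ell}\,\mathbb E\Big[\limsup_{j\to\infty}\sum_{i=1}^n\log G_j(X_i)\Big],\qquad d_{\rm G}(X)=\lim_{\ell\to\infty}d_\ell.\tag{3}$$

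Thus $G_j(X)$ is the number of attempts that an optimal guesser needs for the $j$th digit, given the preceding digits. The existence of the last limit in (3) is part of Theorem 2.

### B. Evaluation of Guessing Dimension

*Theorem 1:*

1) If $\mu$ is a mixture of a discrete distribution and an absolutely continuous one, the latter with weight $\rho$, then $d_{\rm G}(X)=\rho$.
2) Suppose that $\mu=\sum_a p_a\,\mu\circ F_a^{-1}$ for finitely many contracting similarities $F_a$ and positive weights $p_a$. Then $d_{\rm G}(X)=\dim_{\rm A}\operatorname{supp}\mu$. No separation condition is needed.
3) Suppose that $X\in[0,1)$ has independent binary digits. Then $d_\ell=\frac1\ell\log N$, where $N$ is the least positive integer such that $\sum_j\mathbb P\{G_j(X)>N\}^r<\infty$ for some $r<\infty$.

*Proof:* See Appendix II. □

*Example 1:* Let the binary digits of $X$ be independent, the $j$th being 1 with probability $p_j$, where $\frac12\ge p_j\downarrow0$. Then $d(X)=0$, and
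$$\mathbb P\{G_j>1\}\le\ell\,p_{(j-1)\ell+1},\qquad \mathbb P\{G_j=M\}\ge p_{j\ell}^\ell.$$
Hence $d_{\rm G}(X)=0$ if $p_j=O(j^{-a})$ for some $a>0$, and $d_{\rm G}(X)=1$ otherwise. The second case occurs for $p_j=1/\log(j+3)$.

## IV. Definitions and Main Results

*Definition 3:* An $(n,k)$ *bilipschitz code* is a pair of Lipschitz maps $f_n:\mathbb R^n\to\mathbb R^k$ and $g_n:\mathbb R^k\to\mathbb R^n$. Its error probability is $\mathbb P\{g_n(f_n(X^n))\ne X^n\}$. Let $\mathsf R_{\rm BL}(\epsilon)$ be the infimum of $R>0$ such that, for all large $n$, some $(n,\lfloor Rn\rfloor)$ bilipschitz code has error probability at most $\epsilon$.

*Definition 4 (Assouad-Dimension Compression Rate):*
$$\mathsf R_{\rm A}(\epsilon)=\limsup_{n\to\infty}\frac1n\inf\{\dim_{\rm A}S:\ S\subset\mathbb R^n\text{ Borel},\ \mathbb P\{X^n\in S\}\ge1-\epsilon\}.$$

*Theorem 2 (Fundamental Limit):* For every real-valued memoryless source, $d_{\rm G}(X)$ exists, and for all $0<\epsilon<1$,
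$$\mathsf R_{\rm BL}(\epsilon)=\mathsf R_{\rm A}(\epsilon)=d_{\rm G}(X).\tag{4}$$

Both directions hold in a stronger form.

*Theorem 3 (Nonasymptotic Converse):* If an $(n,k)$ bilipschitz code for a real-valued memoryless source has error probability at most $\epsilon<1$, then
$$k\ge n\,d_{\rm G}(X)-\sqrt{n/(1-\epsilon)}.$$

*Theorem 4 (Achievability by Companding):* For every real-valued memoryless source and every $R>d_{\rm G}(X)$, there is a compander $\phi$, independent of $n$, with the following properties.

1) For every $\epsilon>0$, all sufficiently large $n$, and Lebesgue-almost every $\lfloor Rn\rfloor\times n$ matrix $\mathbf A$, the encoder (1) has a Lipschitz decoder with error probability at most $\epsilon$.
2) There are constants $C,\xi>0$ such that, for all sufficiently large $n$, some $\lfloor Rn\rfloor\times n$ matrix in (1) and some decoder achieve $\operatorname{Lip}(f_n)\operatorname{Lip}(g_n)\le C$ and error probability at most $2^{-\xi n}$.

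*Proofs of Theorems 2–4:* See Section VIII-B. □

The next result shows that the compander and the independence of the real symbols both matter.

*Theorem 5:* Let $0<\epsilon<1$.

1) Let $X\in[0,1]$ have independent ternary digits, equal to 0 and 2 with probabilities $p$ and $1-p$, where $0<p<1$. A linear encoder with a Lipschitz decoder and error probability at most $\epsilon$ must have $k\ge n$.
2) Let a source consist of independent consecutive pairs, each distributed according to the uniform self-similar measure on the Sierpiński gasket. Then $\mathsf R_{\rm A}(\epsilon)\le\frac12\log3<1=\mathsf R_{\rm BL}(\epsilon)$.

*Proof:* See Appendix II. □

*Example 2:* For the source in Theorem 5-1) with $p\ne\frac12$, Lipschitz decoding leads to three different limits. With arbitrary Borel encoders the limit is $h_2(p)/\log3$, where $h_2$ is the binary entropy [1, Example 1]. With Lipschitz encoders it is $1/\log3$, and with linear encoders it is 1.

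## V. Lossless Assouad-Dimension Compression

The encoder of a bilipschitz code is bilipschitz on the closed set $S$ of correctly decoded vectors. Hence $\dim_{\rm A}S\le k$, and $\mathsf R_{\rm A}(\epsilon)\le\mathsf R_{\rm BL}(\epsilon)$. The converse therefore reduces to the following lemma.

*Lemma 2:* For every Borel set $S\subset\mathbb R^n$ with $\mu^n(S)>0$,
$$\limsup_{\ell\to\infty}d_\ell\le\frac{\dim_{\rm A}S}{n}+\frac1{\sqrt{n\mu^n(S)}}.\tag{5}$$

*Proof:* Let $s>\dim_{\rm A}S$. There is a constant $C$, independent of $\ell$, such that every cube has at most $N=\lfloor CM^s\rfloor$ children that meet $S$.

Order the children of a cube by decreasing measure, breaking ties lexicographically by their vectors of ranks. A child with ranks $(a_1,\dots,a_n)$ comes no earlier than position $\prod_i a_i$. So the children with $\prod_i a_i>N$ lie outside the $N$ heaviest, and their total measure is at most that of the children missing $S$. Writing $Q_j(x)$ for the cube of level $j$ containing $x$, we obtain
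$$\mu^n\Big\{x\in S:\prod_iG_j(x_i)>N\Big\}\le\mu^n\{x:\ Q_{j-1}(x)\cap S\ne\emptyset,\ Q_j(x)\cap S=\emptyset\}.$$
The sets on the right are disjoint for different $j$. By the Borel–Cantelli lemma, $\Psi_n(\log_MG)\le\frac1n\log_MN$ almost everywhere on $S$. Lemma 1 and Chebyshev's inequality now give
$$d_\ell\le\mathbb E\Psi_n(\log_MG)\le\frac sn+\frac{\log C}{n\ell}+\frac1{\sqrt{n\mu^n(S)}}.$$
Let $\ell\to\infty$ and then $s\downarrow\dim_{\rm A}S$. □

## VI. Forecasting

The compander must reserve room for a digit before that digit is known. The next lemma shows that actual values can be replaced by cautious forecasts with almost no increase of the peak average.

*Lemma 3:* Let $U_j,U_j^\circ:\mathbb R\to\{1,\dots,M\}$ be Borel functions such that
$$U_j^\circ(y)\le U_j(y')\quad\text{whenever }|y-y'|\le M^{-j}.\tag{6}$$
For every $0<\delta<1$ there exist $c,\eta\in(0,1)$ and Borel functions $\pi_t\ge0$, $t\ge0$, with $\sum_t\pi_t\le1$ everywhere, such that the following holds.

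Call $\omega=(J,e,e',\lambda)$ a *forecast* if $0\le e<e'\le\infty$ are levels, $J$ is an interval with $|J|\le M^{-e}$ and $\mu(J)>0$, and
$$\mathbb E\Big[\sum_{t=e}^{e'}\pi_t(X)\,\Big|\,X\in J\Big]\le\lambda\le1.\tag{7}$$
Its *list size* at a level $j\in(e,e']$ is
$$N_j^\omega=\min\{N\ge1:\ \mathbb P\{U_j^\circ(X)>N\mid X\in J\}\le\lambda^c\}.\tag{8}$$
Let $\Omega$ be a countable family of forecasts with $\sum_\Omega\mu(J)\lambda^2\le\eta$. Let $N_j(x)$ be the largest $N_j^\omega$ over the forecasts in $\Omega$ with $x\in J$ and $e<j\le e'$, or 1 if there are none. Then
$$\Phi(\log_MN)\le\Phi(\log_MU)+\delta.\tag{9}$$

*Proof: Step 1 (Definition of $\pi_t$).* Put $s=\Phi(\log_MU)+\delta/2$. By Lemma 1 and inner regularity, there exist $r\ge2$, $j_0$, and a compact set $K\subset\mathbb R^r$ with $\mu^r(K)\ge1-\delta/4$, such that
$$\frac1r\sum_{i=1}^r\log_MU_j(x_i)\le s\qquad(x\in K,\ j\ge j_0).\tag{10}$$
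Let $T(y)$ be the least $t\ge0$ with $\operatorname{dist}_\infty(y,K)>M^{-t}$, so that $T=\infty$ on $K$. Define $c=1/(4r)$ and
$$\pi_t(x)=\frac1{3r}\sum_{p=1}^r\mathbb P\{|T(X^r)-t|\le1\mid X_p=x\}.$$
Clearly $\sum_t\pi_t\le1$.

*Step 2 (Exceptional sets).* For a forecast $\omega$, a position $p\le r$, and $u\in\mathbb R^{r-1}$, let
$$h_{\omega,p}(u)=\mathbb P\{e-1\le T(X^r)\le e'+1,\ T(X^r)<\infty\mid X_p\in J,\ X^r_{\setminus p}=u\}.$$
By (7), $\int h_{\omega,p}^2\,d\mu^{r-1}\le\int h_{\omega,p}\,d\mu^{r-1}\le3r\lambda$.

Let $\mathcal Mh(u)$ be the supremum of the $\mu^{r-1}$-averages of $h$ over boxes of positive measure that contain $u$ and whose sides are cells or intervals from $\Omega$. Any finite family of intervals has a subfamily with the same union that covers no point more than twice. Hence the one-dimensional maximal operator has weak type $(1,1)$ with constant 2, and by interpolation it is bounded on $L^2(\mu)$ by an absolute constant. Applying this to one coordinate at a time, as in [15], bounds $\mathcal M$ on $L^2(\mu^{r-1})$. Consequently
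$$V_{\omega,p}=\{\mathcal Mh_{\omega,p}>\lambda^{1/4}/r\}\quad\text{satisfies}\quad\mu^{r-1}(V_{\omega,p})\le C_r\lambda^{1/2},\tag{11}$$
where $C_r$ depends only on $r$. If $\lambda=0$, this set is empty.

*Step 3 (Excessive lists are exceptional).* Fix $j\ge j_0$. For each real $x$ with $N_j(x)>1$, choose a forecast $\omega(x)$ that attains $N_j(x)$. Suppose that $x\in K$, that all cells containing its entries have positive measure, and that
$$\frac1r\sum_{i=1}^r\log_MN_j(x_i)>s.\tag{12}$$
We claim that $x_{\setminus p}\in V_{\omega(x_p),p}$ for some $p$ with $N_j(x_p)>1$.

If $N_j(x_i)>1$, write $\omega(x_i)=(J_i,e_i,e_i',\lambda_i)$ and $A_i=J_i\cap\{U_j^\circ\ge N_j(x_i)\}$. By (8), $\mu(A_i)>\lambda_i^c\mu(J_i)$. If $N_j(x_i)=1$, set $A_i=J_i=I_{j+1}(x_i)$ and $e_i=j+1$.

Let $y\in\prod_iA_i$. By (6), (10) and (12), no point of $K$ lies within $\ell_\infty$-distance $M^{-j}$ of $y$. On the other hand, $x\in K$ and $\|x-y\|_\infty\le M^{-\min_ie_i}$. Thus
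$$\min_ie_i<T(y)\le j.$$
The set $P(y)=\{i:e_i\le T(y)\}$ is therefore nonempty and contains only indices with $N_j(x_i)>1$. It takes at most $r$ values, so some value $P$ is taken on a fraction at least $1/r$ of $\prod_iA_i$. By Fubini's theorem, we can fix the entries of $y$ outside $P$ so that $P(y)=P$ for all $y_P$ in a set $A\subset\prod_{i\in P}A_i$ of measure at least $\frac1r\prod_{i\in P}\mu(A_i)$.

Take $y'\in A\times\prod_{i\notin P}J_i$, and let $y$ be the point just described with $y_P=y'_P$. Since $e_i>T(y)$ for $i\notin P$, we have $\|y'-y\|_\infty\le M^{-T(y)-1}$. Since also
$$M^{-T(y)}<\operatorname{dist}_\infty(y,K)\le M^{-T(y)+1},$$
it follows that $|T(y')-T(y)|\le1$. Choose $p\in P$ with the smallest $\lambda_p$. Then $e_p-1\le T(y')\le j+1\le e_p'+1$. Hence the average of $h_{\omega(x_p),p}$ over the box $\prod_{i\ne p}J_i$ is at least
$$\frac1r\prod_{i\in P}\frac{\mu(A_i)}{\mu(J_i)}>\frac{\lambda_p^{cr}}r=\frac{\lambda_p^{1/4}}r.$$
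This box contains $x_{\setminus p}$, which proves the claim.

*Step 4 (Averaging).* Let $\hat\mu$ be the empirical distribution of $X_1,\dots,X_n$. Let $\Xi_{i,p}$ be the supremum of $\hat\mu^{r-1}(V_{\omega,p})$ over all $\omega\in\Omega$ whose interval contains $X_i$, or 0 if there are none. Integrate the left side of (12) against $\hat\mu^r$. By Step 3, almost surely, for all $j\ge j_0$,
$$\frac1n\sum_{i=1}^n\log_MN_j(X_i)\le s+\hat\mu^r(K^{\rm c})+\sum_{p=1}^r\frac1n\sum_{i=1}^n\Xi_{i,p}.\tag{13}$$
The right side does not depend on $j$.

Now $\Xi_{i,p}^4$ is at most the fraction of choices of four $(r-1)$-tuples of samples that all lie in a single $V_{\omega,p}$ with $X_i\in J$. All but a fraction $O(1/n)$ of these choices use distinct indices other than $i$. By independence, the union bound and (11),
$$\mathbb E\,\Xi_{i,p}^4\le\sum_\Omega\mu(J)\,C_r^4\lambda^2+O(1/n)\le C_r^4\eta+O(1/n).$$
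Choose $\eta$ with $rC_r\eta^{1/4}\le\delta/4$. Taking expectations in (13) and letting $n\to\infty$ gives (9). □

## VII. Companding

*Theorem 6:* For every $X$ and every $\ell\ge5$, there is a compander $\phi$, with difference quotients in $[1/(2M),2M]$, such that $Y=\phi(X)$ satisfies
$$\Phi_Y(\log_MH)\le d_\ell+5/\ell.\tag{14}$$

The proof occupies the rest of this section. Constants $C$ may depend on $\mu$ and $\ell$.

### A. Marks and Lists

Let $G_j^\circ(x)=1$ if $I_j(x)$ is the first or last child of its parent. Otherwise let $G_j^\circ(x)$ be the minimum of $G_j$ over $I_j(x)$ and its two neighbors. Every cell has at most $3N+2\le5N$ children with $G_j^\circ\le N$. Apply Lemma 3 with $U=G$, $U^\circ=G^\circ$ and $\delta=1/(4\ell)$ to obtain $c,\eta,\pi_t$. Fix $b_0\ge\ell+3$ with $2^{3-b_0}\le\min\{\delta,\eta/2\}$.

For a cell $I$ of level $e$ and an integer $b\ge b_0$, put
$$\theta_b(I)=\inf\Big\{j>e:\ \mathbb E\Big[\sum_{t=e}^j\pi_t(X)\,\Big|\,X\in I\Big]>2^{-b}\Big\},$$
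with $\theta_b(I)=\infty$ if $\mu(I)=0$. For each $x$ we define certain levels, called its *$b$-marks*, by induction on $b$.

- The only $(b_0-1)$-mark is 0.
- For $b\ge b_0$, level 0 is a $b$-mark. If $e$ is a $b$-mark, the next one, $e^+$, is the smaller of $\theta_b(I_e(x))$ and the first $(b-1)$-mark after $e$. If $e^+=\infty$, there are no further $b$-marks.

Every $(b-1)$-mark is a $b$-mark. By induction, the cell $I_e(x)$ determines whether $e$ is a $b$-mark, and it also determines the first $b$-mark after $e$.

Let $n_b$ be the number of $b$-marks of $X$. Summing over the $b$-marked cells $I$ for which $e^+=\theta_b(I)<\infty$, we have
$$\mathbb E[n_b-n_{b-1}]\le\sum_I\mu(I)\le2^b\sum_I\mathbb E\Big[\mathbf 1_I(X)\sum_{t=e}^{e^+}\pi_t(X)\Big]\le2^{b+1},$$
because each level belongs to at most two of the intervals $[e,e^+]$. Thus $\mathbb En_b\le2^{b+2}$. Let $D$ be the set of points that have at most $4^b$ $b$-marks for every $b\ge b_0$. By Markov's inequality, $\mu(D^{\rm c})\le2^{3-b_0}\le\delta$.

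We let $\Omega$ consist of two kinds of forecasts, issued at cells $I$ of positive measure.

- Each $b$-marked cell of level $e$ with $e^+>e+1$ issues $(I,e,e^+-1,2^{-b})$. These contribute at most $\sum_b4^{-b}\mathbb En_b\le\eta/2$ to $\sum\mu(J)\lambda^2$.
- For $j\ge j_1$, each cell of level $j-1$ issues $(I,j-1,j,\lambda(I))$, where $\lambda(I)=\mathbb E[\pi_{j-1}(X)+\pi_j(X)\mid X\in I]$. Since $\sum_j\mathbb E\lambda(I_{j-1}(X))\le2$, these contribute at most $\eta/2$ if $j_1$ is large.

The resulting $N_j$ is constant on cells of level $j-1$, and Lemma 3 gives
$$\Phi(\log_MN)\le d_\ell+\delta.\tag{15}$$

A child of a cell $I$ of level $j-1$ is *listed* if $G_j^\circ\le N_j$ on it. The first and last children are always listed. We call $I$ *thin* if $\mu(I)>0$, $N_j\le M/20$, and the listed children carry at least half of $\mu(I)$. A thin cell has at most $M/4$ listed children. Since $\lambda(I_{j-1}(X))\to0$ almost surely, we have, almost surely for all large $j$,
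$$N_j(X)\le M/20\quad\Longrightarrow\quad I_{j-1}(X)\text{ is thin}.\tag{16}$$

### B. Construction of the Compander

Let $Z_j(x)=M^j\mu(I_j(x))$. We label the cells *clean* or *dirty* by the following rules.

1) Cells of level 0 are clean.
2) A child of a clean cell is dirty if the parent is thin and the child is unlisted. Otherwise it is clean.
3) Suppose that $I_{t-1}(x)$ is clean and $I_t(x),\dots,I_{j-1}(x)$ are dirty. We say that a *dirty spell* began at $t$. Then $I_j(x)$ is clean if and only if, for some $b\ge b_0$, one of the first $4^b$ $b$-marks $e$ of $x$ satisfies
$$t\le e<j\quad\text{and}\quad Z_j(x)\ge8^bZ_e(x)>0.\tag{17}$$

A cell made clean by rule 3 is a *reset cell* of $I_t(x)$. The reset cells of $I_t(x)$ are disjoint. Those that satisfy (17) for a given $b$ and a given marked cell $I$ have total length at most $8^{-b}|I|$. For each $b$, a point lies in at most $4^b$ eligible marked cells. Hence the reset cells of $I_t(x)$ occupy a fraction of its length that is at most
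$$\sum_{b\ge b_0}4^b8^{-b}\le\frac1{4M}.\tag{18}$$

The next lemma allows us to change the length of an interval while moving its reset cells rigidly onto other cells.

*Lemma 4:* Let $J=[u,v]$ have endpoints in $M^{-j}\mathbb Z$. Let $\mathcal Q$ be a family of disjoint cells in $J$, of levels at least $j$ and total length at most $\gamma|J|$. Let $\kappa>0$, and let $\Delta\in M^{-j}\mathbb Z$ satisfy $0\le\Delta\le(\kappa-(1+\kappa)\gamma)|J|$. Then there is a nondecreasing $\kappa$-Lipschitz function $\psi$ on $J$, with $\psi(u)=0$ and $\psi(v)=\Delta$, that is constant on each $Q\in\mathcal Q$ with value in $|Q|\mathbb Z$.

*Proof:* See Appendix I. □

We construct companders $\phi_j$, starting from the identity $\phi_0$, such that $\phi_j$ translates each clean cell of level $j$ onto a cell of level $j$. To pass from $\phi_{j-1}$ to $\phi_j$, modify the map only inside the clean thin cells of level $j-1$, keeping their endpoint values.

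Inside such a cell, call each maximal run of unlisted children a *gap*. Listed children keep their length. Every gap but the last is shrunk to length $M^{-j}$, and the last gap is stretched to make up the difference. On a gap $J$ whose length must change by $\Delta$, use the map
$$x\mapsto x\pm\psi(x)+\text{const},$$
where the constant lies in $M^{-j}\mathbb Z$. The function $\psi$ comes from Lemma 4, applied to the reset cells of the children in $J$, with $\gamma=1/(4M)$ by (18).

- For shrinking, $\Delta\le(1-1/M)|J|$, and we take $\kappa=1-1/(2M)$.
- For stretching, $\Delta\le(M-1)|J|$, and we take $\kappa=2M-1$.

In both cases the hypothesis of Lemma 4 holds, and all difference quotients lie in $[1/(2M),2M]$. Each reset cell is translated by a multiple of its own length. It is not modified again before its own level is reached, because the intervening ancestors are dirty. This completes the induction.

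All later maps agree with $\phi_j$ on $M^{-j}\mathbb Z$. So $\phi_j$ converges to a compander $\phi$ with the same slope bounds, which maps every clean cell onto a cell of the same level.

A listed child of a clean thin cell is moved to a position below $10N_j$ if it precedes the last gap, and to one of the last $5N_j$ positions otherwise. Therefore
$$I_{j-1}(x)\text{ clean and thin},\ \ I_j(x)\text{ clean}\quad\Longrightarrow\quad H_j(\phi(x))\le10N_j(x).\tag{19}$$

### C. Recovery From Dirty Spells

Let $E_j$ be the set of $x\in D$ such that $I_j(x)$ is dirty, and is either thin or the first cell of its spell.

*Lemma 5:* $\Phi\big((\mathbf 1_{E_j})_j\big)=0$.

*Proof:* If $I_j(x)$ is dirty and its spell began at $t$, let $\beta_j(x)$ be the least $b\ge b_0$ such that $[t,j]$ contains a $b$-mark, or $\infty$ if there is none. We prove that, for all $b\ge b_0$ and all $m$,
$$\mu\{x\in D:\ I_m(x)\text{ dirty},\ \beta_m(x)>b\}\le C2^{-cb/2},\tag{20}$$
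$$\sum_j\mu\{x\in E_j:\ \beta_j(x)=b\}\le C8^b.\tag{21}$$

*Step 1 (Proof of (20)).* We define levels $e_a\le m_a$ for $a=b,b+1,\dots$, starting from $m_b=m$. Let $e_a$ be the last $a$-mark not exceeding $m_a$. For $j\in(e_a,m_a]$, let $N_j^a\le N_j$ be the list size of the forecast issued at this $a$-mark. Put
$$\mathcal T_a=\{j\in(e_a,m_a]:\ N_j^a\le M/20\}.$$
If $|\mathcal T_a|<2a$, put $\mathcal W_a=\mathcal T_a$ and stop. Otherwise let $\mathcal W_a$ consist of the last $2a$ elements of $\mathcal T_a$, and continue with $m_{a+1}=\min\mathcal W_a-1$.

The intervals $(e_a,m_a]$ are nested, and the recursion terminates because $m_a$ decreases. Each marked cell determines the next mark. It follows by induction that $e_a$ is a stopping time for the sequence $I_0(X),I_1(X),\dots$, and that $I_{e_a}(X)$ determines $m_a$, the numbers $N_j^a$, and $\mathcal W_a$.

Let $\mathcal E_a$ be the event that stage $a$ is reached and $G_j^\circ(X)>N_j^a$ for some $j\in\mathcal W_a$. Conditioning on $I_{e_a}(X)$ and using (8),
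$$\mathbb P(\mathcal E_a)\le2a\,2^{-ca}.$$
Let $\mathcal E_a'$ be the event that stage $a+1$ is reached, $\mathcal E_a$ does not occur, and $Z_{m_a}<8^{a+1}Z_{e_{a+1}}$. Condition on $I_{e_{a+1}}(X)$. All $2a$ levels in $\mathcal W_a$ lie in $(e_{a+1},m_a]$, and at each of them at most a quarter of the children satisfy $G_j^\circ\le N_j^a$. The cells of level $m_a$ that make up $\mathcal E_a'$ therefore occupy at most a fraction $4^{-2a}$ of the length. Using the bound on $Z_{m_a}$,
$$\mathbb P(\mathcal E_a')\le8^{a+1}4^{-2a}=8\cdot2^{-a}.$$

Now suppose that $X$ belongs to the set in (20). Its spell began at some $t\in(e_b,m_b]$. Let $a$ be the last stage with $t\in(e_a,m_a]$. By rule 2,
$$N_t^a\le N_t\le M/20\quad\text{and}\quad G_t^\circ(X)>N_t^a.$$
So $t\in\mathcal T_a$, and $\mathcal E_a$ occurs if $t\in\mathcal W_a$.

If $t\notin\mathcal W_a$, then stage $a+1$ is reached and $t\le m_{a+1}$. By the choice of $a$, this forces $t\le e_{a+1}<m_a$. The spell is still in progress at level $m_a$, and $X\in D$, so rule 3 gives $Z_{m_a}<8^{a+1}Z_{e_{a+1}}$. Thus $\mathcal E_a\cup\mathcal E_a'$ occurs in either case. Summing over $a\ge b$ proves (20).

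*Step 2 (Proof of (21)).* If a spell begins at $j$ and $\beta_j=b$, then $j$ is a $b$-mark. A point of $D$ has at most $4^b$ such levels.

For the thin cells, fix $i\le4^b$. Let $e$ be the $i$th $b$-mark, if it exists, and let $\sigma\le\infty$ be the first level $j>e$ with $Z_j\ge8^bZ_e$. Given $I_j(X)$, the mean of $\log(Z_{j+1}/Z_j)$ is the relative entropy of the next digit with respect to the uniform distribution. It is always nonnegative. In a thin cell, at most a quarter of the children carry at least half of the mass, so it is at least
$$\tfrac12\log2+\tfrac12\log\tfrac23>\tfrac15.$$
On the other hand, $Z_j\le M8^bZ_e$ for all $e\le j\le\sigma$. By optional stopping and monotone convergence, the expected number of thin cells visited at levels in $[e,\sigma)$ is at most $5(3b+\ell)$.

If $X\in D$ and $I_j(X)$ is dirty with $\beta_j=b$, then by rule 3, $j\in[e,\sigma)$ for some $i\le4^b$. So the sum in (21) is at most $4^b(1+15b+5\ell)\le C8^b$.

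*Step 3 (Few symbols are affected at once).* By (20), $\beta_j$ is finite almost everywhere on $E_j$. Choose an integer $L$ with $c(L-1)>6$. Singling out the symbol with the smallest $\beta_j$, we get from (20) and (21)
$$\sum_j\mathbb P\{X_1,\dots,X_L\in E_j\}\le L\sum_{b\ge b_0}C8^b\big(C2^{-cb/2}\big)^{L-1}<\infty.$$
By the Borel–Cantelli lemma, almost surely fewer than $L$ of $X_1,\dots,X_n$ lie in $E_j$ for all large $j$. Hence $\Psi_n\le L/n$, and the lemma follows. □

*Proof of Theorem 6:* By (16) and (19), almost surely, for all large $j$,
$$\log_MH_j(\phi(X))\le\log_M(20N_j(X))+\mathbf 1_{E_{j-1}}(X)+\mathbf 1_{E_j}(X)+\mathbf 1_{D^{\rm c}}(X).$$
By (15) and Lemma 5, the left side of (14) is at most $d_\ell+2\delta+(\log20)/\ell\le d_\ell+5/\ell$. □

## VIII. Linear Compression of Companded Sources

### A. Sources With Low Digits

*Theorem 7:* Let $\ell\ge5$ and $0<\epsilon<1$, and let $Y$ be a real random variable with distribution $\nu$. Put $s=\Phi_Y(\log_MH)$, and suppose that
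$$R>s+\frac{\log(24(\ell+1))}{\ell}.\tag{22}$$
Then, for all large $n$, Lebesgue-almost every $\lfloor Rn\rfloor\times n$ matrix is bilipschitz on a compact set of $\nu^n$-measure at least $1-\epsilon$.

*Proof: Step 1 (Nearby points share their lists).* The heights of adjacent cells differ by at most one. We may therefore apply Lemma 3 to $Y$, with $U^\circ=H$, $U=2H$ and a small $\delta$.

Write $3I$ for the union of a cell $I$ and its two neighbors. For $t\ge1$, $m\ge m_t\ge1$, and each cell $I$ of level $m$ with $\nu(3I)>0$, issue the forecast $\omega=(3I,m-1,m+t,\lambda)$, where $\lambda$ equals the left side of (7). Put $\tau_{m,t}=\mathbb E\sum_{a=m-1}^{m+t}\pi_a(Y)$. Then
$$\sum_I\nu(3I)\lambda=3\tau_{m,t},\qquad\sum_m\tau_{m,t}\le t+2.$$
So we can choose the $m_t$ large enough that $\sum\nu(J)\lambda^2\le\eta$. Lemma 3 gives $\Phi_Y(\log_MN)\le s+1/\ell+\delta$.

Let $W_{m,t}$ be the union over $I$ of the sets $3I\cap\{H_{m+t}>N_{m+t}^\omega\}$. By (8) and Jensen's inequality, $\nu(W_{m,t})\le3\tau_{m,t}^c$. With $L=\lceil1/c\rceil$, it follows that $\sum_m\nu(W_{m,t})^L<\infty$ for every $t$.

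Let $n$ be large. By Lemma 1, the Borel–Cantelli lemma, Egorov's theorem and inner regularity, there is a compact set $S\subset(\operatorname{supp}\nu)^n$ with $\nu^n(S)>1-\epsilon$ on which the following hold, with thresholds uniform in $y\in S$.

- For all large $j$, $\ \prod_iN_j(y_i)\le2^nM^{(s+2\delta)n}$.
- For each $t$ and all large $m$, fewer than $L$ entries of $y$ lie in $W_{m,t}$.

*Step 2 (Counting secants).* Let $y,y'\in S$ with $M^{-m-1}<\|y-y'\|_\infty\le M^{-m}$. Then
$$M^m(y-y')=\sum_{t\ge0}\zeta_tM^{-t},\tag{23}$$
where $\zeta_0\in\{-1,0,1\}^n$ and $\zeta_t=z_{m+t}(y)-z_{m+t}(y')$ for $t\ge1$.

Fix $t\ge1$ and let $m$ be large. Since $y_i'\in3I_m(y_i)$, both $H_{m+t}(y_i)$ and $H_{m+t}(y_i')$ are at most $N_{m+t}(y_i)$, except for at most $2L$ indices. Rounding up, we find powers of two $B_i\le M$ that bound both heights for every $i$ and satisfy
$$\prod_iB_i\le4^nM^{(s+2\delta)n+2L}.$$
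There are at most $(\ell+1)^n$ such vectors $(B_i)$. The digits of height at most $B$ form two intervals of $B$ integers, so they have fewer than $6B$ differences. Hence $\zeta_t$ belongs to a set $\mathcal Z\subset\mathbb Z^n$, independent of $y,y',m,t$, with
$$|\mathcal Z|\le(24(\ell+1))^nM^{(s+2\delta)n+2L}.$$
Put $k=\lfloor Rn\rfloor$. By (22), $\log_M|\mathcal Z|<k-1$ if $\delta$ is small and $n$ is large.

Let $\Gamma$ be the set of sums $\sum_{t\ge0}\zeta_tM^{-t}$ with $\zeta_0\in\{-1,0,1\}^n$ and $\zeta_t\in\mathcal Z$ for $t\ge1$, whose $\ell_\infty$-norm is at least $1/M$. It is compact, and $\overline{\dim}_{\rm B}\Gamma\le\log_M|\mathcal Z|<k-1$. Every limit point of the vectors (23) as $m\to\infty$ lies in $\Gamma$.

*Step 3 (Generic matrices).* We use the following fact from the proof of [1, Theorem 18]: if $B\subset\mathbb R^n$ is bounded and $\overline{\dim}_{\rm B}B<k$, then almost no $k\times n$ matrix annihilates a nonzero vector of $B$. Indeed, the part of $B$ outside a neighborhood of 0 is covered by $o(\rho^{-k})$ balls of radius $\rho$. A matrix drawn uniformly from a fixed ball of matrices annihilates a point of a given one with probability $O(\rho^k)$.

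Apply this to $\Gamma$. By compactness, almost every matrix $\mathbf A$ with $k-1$ or $k$ rows admits $\kappa,\rho>0$ such that
$$\|\mathbf A(y-y')\|\ge\kappa\|y-y'\|\qquad(y,y'\in S,\ \|y-y'\|\le\rho).\tag{24}$$
The case of $k-1$ rows shows that $\overline{\dim}_{\rm B}S\le k-1$.

Now apply the same fact to $S-y$ for each $y\in S$, and use Fubini's theorem. Almost every $\mathbf A$ with $k$ rows is injective on a subset of $S$ of full measure, and hence on a compact subset of measure at least $1-\epsilon$. On that subset, injectivity, compactness and (24) imply that $\mathbf A$ is bilipschitz. □

### B. Proofs of the Main Results

*Proofs of Theorems 2, 3 and 4-1):* Let $\ell\ge5$ and
$$R>d_\ell+\frac{10+\log(\ell+1)}\ell.\tag{25}$$
Take $\phi$ from Theorem 6. By Theorem 7, for large $n$ and almost every $\mathbf A$, the encoder (1) is bilipschitz on a set of probability at least $1-\epsilon$. By Kirszbraun's theorem, its inverse on that set extends to a Lipschitz decoder. Together with Section V, this gives
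$$\limsup_{\ell\to\infty}d_\ell\le\mathsf R_{\rm A}(\epsilon)\le\mathsf R_{\rm BL}(\epsilon)\le\liminf_{\ell\to\infty}d_\ell,$$
which is Theorem 2. Theorem 3 now follows from (5). Theorem 4-1) follows because every $R>d_{\rm G}(X)$ satisfies (25) for large $\ell$. □

*Proof of Theorem 4-2):* We concatenate a fixed inner code with an outer compressed sensing matrix. The following property of Gaussian matrices is standard [20, Ch. 9]. There is an absolute constant $C_0$ such that, for $0<\alpha\le\frac12$ and large $n$, some matrix $\mathbf B$ with $n$ columns and at most $C_0\alpha n\log(2/\alpha)$ rows satisfies $\|\mathbf B\|\le C_0/\sqrt\alpha$, and $\|\mathbf Bu\|\ge\|u\|$ for all $u$ with at most $\alpha n$ nonzero entries.

Keep the same $\ell$ and $\phi$, and choose $R'<R$ that still satisfies (25). Choose $\alpha$ so small that $R'+C_0\alpha\log(2/\alpha)<R$. By Theorem 7 and rescaling, there are a length $m$, a matrix $\mathbf A_0$ with $\lfloor R'm\rfloor$ rows, and a set $S_0\subset\mathbb R^m$, such that $\mathbb P\{\phi(X^m)\notin S_0\}\le\alpha/4$ and $\|\mathbf A_0(y-y')\|\ge\|y-y'\|$ on $S_0$.

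Suppose that $n=qm$; any remaining companded symbols can be sent directly. Encode $y=\phi(x^n)$ by applying $\mathbf A_0$ to each of its $q$ blocks and appending $\mathbf By$. Let $S$ be the set of $y$ with at most $\alpha q/2$ blocks outside $S_0$. By Hoeffding's inequality, $\mathbb P\{\phi(X^n)\notin S\}\le\exp(-\alpha^2q/8)$.

For $y,y'\in S$, write $y-y'=u+u'$, where $u$ is supported on the blocks in which both vectors lie in $S_0$, and $u'$ on the others. Then $u'$ has at most $\alpha n$ nonzero entries, and
$$\|u\|\le\|(\mathbf I_q\otimes\mathbf A_0)(y-y')\|,\qquad\|u'\|\le\|\mathbf B(y-y')\|+\|\mathbf B\|\,\|u\|.$$
So the Lipschitz constants of the encoder, and of its inverse on the image of $\phi^{-1}(S)$, are bounded independently of $n$. Kirszbraun's theorem extends the inverse with the same constant. □

## IX. Concluding Remarks

For real-valued memoryless sources and $0<\epsilon<1$, the bilipschitz limit is the guessing dimension, and the only nonlinearity that the encoder needs is a scalar one. This also relates the two problems posed at the end of [1]. Let $\hat{\mathsf R}(Y,\epsilon)$ denote the minimum rate for a memoryless source $Y$ under linear encoding and Lipschitz decoding. Theorems 2 and 4 say that
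$$\inf_\phi\hat{\mathsf R}(\phi(X),\epsilon)=d_{\rm G}(X),$$
where $\phi$ ranges over all companders.

The gap between $d_{\rm G}(X)$ and $d(X)$ comes from rare scales. Information dimension averages over scales, whereas a bilipschitz code must also work at those where all symbols happen to take unlikely digits together.

Formula (3) involves no optimization over codes or sets, but it is not a single-letter expression in general. The compander depends on the source distribution, and we make no claim about decoding complexity. For sources with memory, Theorem 5-2) shows that a general characterization must also account for topological obstructions.

## Appendix I: Proof of Lemma 4

Suppose first that $\mathcal Q$ is finite. Start from $\psi(x)=\kappa(x-u)$ and process the cells from left to right. For $Q=[p,q)$, let $h$ be the largest multiple of $|Q|$ not exceeding $\psi(p)$, and replace $\psi$ by
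$$\min\{\psi(x),\ h+\kappa(x-q)^+\}.$$
The new function is nondecreasing and $\kappa$-Lipschitz, vanishes at $u$, and equals $h$ on $Q$. It is lower than the old one by at most $(1+\kappa)|Q|$.

On an earlier cell $Q'$, the value $h'\le\psi(p)<h+|Q|$ becomes $\min\{h',h\}$. If it changes, then $h<h'<h+|Q|$, so $h'$ is not a multiple of $|Q|$. In that case $|Q'|<|Q|$, and $h$ is a multiple of $|Q'|$. Thus the earlier cells retain the required property.

At the end, $\psi(v)\ge(\kappa-(1+\kappa)\gamma)|J|\ge\Delta$. Since $\Delta$ is a multiple of every $|Q|$, the function $\min\{\psi,\Delta\}$ is as required. For infinite $\mathcal Q$, exhaust it by finite subfamilies and apply the Arzelà–Ascoli theorem. □

## Appendix II: Proofs of Theorems 1 and 5

*Lemma 6:* Let $\mu$ be a self-similar measure on $\mathbb R^d$ as in Theorem 1-2), with support $\Lambda$ and smallest contraction ratio $r_0$. Let $\mu^n(S)>0$. Then there are maps $F^{(t)}=F_{w_1}\times\dots\times F_{w_n}$, whose factors are compositions of the $F_a$ with ratios in $(r_02^{-t},2^{-t}]$, such that every point of $\Lambda^n$ is a limit of points of $S_t=(F^{(t)})^{-1}(S)$ as $t\to\infty$.

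*Proof:* Generate each of the $n$ points from an independent sequence of i.i.d. letters. Let $w_i$ be the shortest prefix of the $i$th sequence with ratio at most $2^{-t}$. Given these prefixes, the probability of $S$ is $\mu^n(S_t)$. By Lévy's zero-one law, it tends to 1 for almost every realization in $S$. Every ball centered in $\Lambda^n$ has positive measure, and so it meets $S_t$ for all large $t$. □

*Proof of Theorem 1:* 1) Assouad dimension dominates upper Minkowski dimension on bounded sets, so [1, Theorem 15] gives $d_{\rm G}(X)\ge\rho$. The high-probability set in [1, (147)] lies in finitely many affine subspaces of dimension at most $(\rho+\delta)n$, with $\delta>0$ arbitrary. This gives the reverse inequality by Theorem 2.

2) Let $\mu^n(S)>0$ and $s>\dim_{\rm A}S$. Every $\rho$-separated subset of $S$ of diameter at most $\rho'\ge\rho$ has at most $C(\rho'/\rho)^s$ points. The same holds for $S_t$, with a constant independent of $t$, and then for $\Lambda^n$ by Lemma 6. Thus $\dim_{\rm A}S\ge\dim_{\rm A}\Lambda^n$, with equality for $S=\Lambda^n$. Finally, $\dim_{\rm A}\Lambda^n=n\dim_{\rm A}\Lambda$ [19, Theorem A.5]. Apply Theorem 2.

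3) Almost surely, $G_j(X)$ is a function of the $j$th block of digits alone, so these ranks are independent. By the Borel–Cantelli lemma, for all large $j$ at most $\lceil r\rceil$ of the $G_j(X_i)$ exceed $N$. By the minimality of $N$, we have $\sum_j\mathbb P\{G_j\ge N\}^n=\infty$, so all $n$ ranks are at least $N$ for infinitely many $j$. Hence $\Psi_n(\log_MG)=\log_MN+O(1/n)$. □

*Proof of Theorem 5:* In both parts, apply Lemma 6 to the set $S$ of correctly decoded vectors. The maps $F^{(t)}$ are now homotheties.

1) The matrix satisfies $\|\mathbf A(x-x')\|\ge\kappa\|x-x'\|$ on $S$ for some $\kappa>0$. The same inequality holds on $S_t$, and therefore on $\Lambda^n$. Here $\Lambda$ is the middle-third Cantor set, and $\Lambda-\Lambda=[-1,1]$. So $\mathbf A$ is injective.

2) The gasket $\Lambda$ has Assouad dimension $\log3$, which gives the bound on $\mathsf R_{\rm A}$. Let $n=2q$. After rescaling and translation, the maps $f_n\circ F^{(t)}$ are uniformly Lipschitz on $\mathbb R^n$ and uniformly bilipschitz on $S_t$. A subsequential limit is a continuous injection $f:\Lambda^q\to\mathbb R^k$.

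The gasket contains three segments that meet only at a common endpoint. A product of $q$ such figures is known not to embed in $\mathbb R^{2q-1}$ (see [21]); here is a short argument. Parametrize each segment by $[0,1]$, starting from the common endpoint. Let $\chi$ send the point of the unit disk with polar coordinates $(\rho,\vartheta)$, $0\le\vartheta<2\pi$, to the point with parameter $\rho|\sin(3\vartheta/2)|$ on segment number $\lfloor3\vartheta/2\pi\rfloor$. Then $\chi$ is continuous, and $\chi(w)\ne\chi(-w)$ for $w\ne0$.

The map $f(\chi(w_1),\dots,\chi(w_q))$ therefore separates all antipodal points of the unit sphere in $\mathbb R^{2q}$. By the Borsuk–Ulam theorem, $k\ge2q=n$. □
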